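\documentclass[10pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Zd}{\mathbb Z^d}
\newcommand{\la}{\Lambda}
\newcommand{\si}{\sigma}
\newcommand{\caL}{\mathcal L}
\newcommand{\gcb}[1]{\mathrm{GCB}(#1)}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\e}{\mathrm{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Gaussian concentration and positive relative entropy density: a proof by disjoint blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chazottes and Redig proved that if a translation-invariant probability measure on $S^{\Zd}$, with $S$ a complete separable metric space of finite diameter, satisfies the Gaussian concentration bound, then every other translation-invariant probability measure has positive lower relative entropy density with respect to it. We give a simpler proof. Concentration bounds the relative entropy from below by a functional which is exactly additive over disjoint blocks, so it suffices to make this functional positive on one block. Their quantitative bound follows, with the same constant.
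\end{abstract}

\section{Introduction}

In \cite{cr}, Chazottes and Redig showed that a translation-invariant measure $\mu$ with Gaussian concentration satisfies $s_*(\nu|\mu)>0$ for all translation-invariant $\nu\neq\mu$, where $s_*$ is the lower relative entropy density. Hence an equilibrium state of an absolutely summable potential cannot have Gaussian concentration unless it is unique. For finite spin spaces and ergodic measures, positivity had been obtained in \cite{cmru} through the blowing-up property, following Marton and Shields \cite{ms}.

The proof in \cite{cr} is the simplest one we know of. It inserts the sum of \emph{all} translates of a local function over a cube into the variational formula for relative entropy. These translates overlap, so a lemma from \cite{ccr17}, based on Young's convolution inequality, is used to control the oscillations of the sum. The recent treatment of finite spin spaces in \cite[Section 6]{ccr26} relies on the same sums and the same lemma.

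The point of this note is that positivity requires no such estimate. The functional
\[
J(f)=\int f\dd\nu-\int f\dd\mu-\frac C2\|\delta f\|_2^2,
\]
where $C$ is the concentration constant and $\delta f$ is the vector of oscillations of $f$, is additive over functions of disjoint sets of spins. It is also a lower bound for the relative entropy. One block on which $J$ is positive therefore forces the relative entropy to grow like the volume. An identity takes the place of the convolution lemma, and the only inequality needed besides the hypothesis is $x\leq \e^x-1$.

Both ingredients are classical. The passage from an exponential moment to a lower bound on relative entropy is the easy half of the argument of Bobkov and G\"otze \cite{bg}. We share this step with \cite{cr}, and the form we use appears, for finite spin spaces, in the proof of \cite[Proposition 4.2]{ccr26}. Packing a large cube with small ones is the usual way of constructing the specific entropy \cite[Chapter 15]{geo}. Our contribution is the observation that these two steps already prove the theorem.

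Section \ref{setting} fixes the notation. Section \ref{main} contains the proof, after which we recover the quantitative bound of \cite{cr}. Section \ref{appl} treats equilibrium states. In Section \ref{gen} we turn to the abstract oscillations of \cite{cr}. There we need one more condition than is listed in that paper, and we show by an example that the statement fails without it. Throughout, numbered references to \cite{cr} are to its arXiv version of December 2021.

\section{Setting}\label{setting}

\subsection{Configurations and translations}

Let $S$ be a complete separable metric space. In \cite{cr} its diameter is taken to be finite, but this will play no role here. The space $\Omega=S^{\Zd}$ carries the product topology and its Borel $\si$-algebra. All measures on $\Omega$ are probability measures, and $\mu(f)$ stands for $\int f\dd\mu$.

For $i\in\Zd$ put $(\tau_i\si)_j=\si_{j-i}$ and $\tau_if=f\circ\tau_i$. A measure is translation invariant if every $\tau_i$ preserves it. The letter $\la$ always denotes a finite subset of $\Zd$, and $\la_n=[-n,n]^d\cap\Zd$.

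\subsection{Local functions and their oscillations}

Let $\caL_\la$ be the space of bounded continuous functions $f:\Omega\to\R$ which depend only on the spins in $\la$. The elements of $\caL=\bigcup_\la\caL_\la$ are the bounded local functions. They separate measures: a measure is determined by its finite-dimensional marginals, and each marginal by the integrals of bounded continuous functions.

The oscillation of $f$ at the site $i$ is
\begin{equation}\label{osc}
\delta_if=\sup\{f(\si)-f(\eta):\ \si_j=\eta_j\text{ for all }j\neq i\},
\end{equation}
and $\|\delta f\|_p^p=\sum_i(\delta_if)^p$, which is finite for $f\in\caL$. Note that $\delta_j(\tau_if)=\delta_{i+j}f$.

\section{Gaussian concentration bound and relative entropy}\label{main}

\subsection{Gaussian concentration bound}

\begin{definition}
Let $C>0$. A measure $\mu$ satisfies $\gcb C$ if
\begin{equation}\label{gcb}
\mu\big(\e^{f-\mu(f)}\big)\leq \e^{\frac C2\|\delta f\|_2^2}\qquad\text{for all }f\in\caL.
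\end{equation}
\end{definition}

\subsection{Relative entropy}

Write $\mu_\la,\nu_\la$ for the marginals of $\mu,\nu$ on $S^\la$. If $\nu_\la$ has a density $h$ with respect to $\mu_\la$, we regard $h$ as a function on $\Omega$ and set $s_\la(\nu|\mu)=\nu(\log h)\in[0,\infty]$. Otherwise $s_\la(\nu|\mu)=\infty$.

\begin{definition}
The lower relative entropy density of $\nu$ with respect to $\mu$ is
\[
s_*(\nu|\mu)=\liminf_{n\to\infty}\frac{s_{\la_n}(\nu|\mu)}{|\la_n|}.
\]
\end{definition}

\subsection{Main result}

The following is Theorem 3.1 of \cite{cr}.

\begin{theorem}\label{mainthm}
Let $\mu\neq\nu$ be translation-invariant measures, and suppose that $\mu$ satisfies $\gcb C$. Then $s_*(\nu|\mu)>0$.
\end{theorem}

\begin{proof}
Put $J(f)=\nu(f)-\mu(f)-\frac C2\|\delta f\|_2^2$ for $f\in\caL$.

\emph{Step 1: $J(F)\leq s_\la(\nu|\mu)$ for $F\in\caL_\la$.}
We may assume that the entropy is finite. Let $h=\dd\nu_\la/\dd\mu_\la$, which is positive $\nu$-almost surely, and let $G=F-\mu(F)-\frac C2\|\delta F\|_2^2$. By $x\leq\e^x-1$ and \eqref{gcb},
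\[
J(F)-s_\la(\nu|\mu)=\nu(G-\log h)\leq\nu(\e^G/h)-1\leq\mu(\e^G)-1\leq0.
\]

\emph{Step 2: $J$ adds over disjoint blocks.}
Let $f\in\caL_{\la_r}$. Place $N=\lfloor\frac{2n+1}{2r+1}\rfloor^d$ disjoint translates of $\la_r$ in $\la_n$, and let $F$ be the sum of the corresponding translates of $f$. Each spin enters at most one summand, so $\|\delta F\|_2^2=N\|\delta f\|_2^2$. Since both measures are translation invariant, $NJ(f)=J(F)\leq s_{\la_n}(\nu|\mu)$. Dividing by $|\la_n|$ and letting $n\to\infty$ gives
\begin{equation}\label{block}
s_*(\nu|\mu)\geq\frac{J(f)}{|\la_r|}\qquad\text{for all }r\geq0\text{ and }f\in\caL_{\la_r}.
\end{equation}

\emph{Step 3: $J$ takes a positive value.}
Choose $f\in\caL$ with $\nu(f)>\mu(f)$. Then $J(\beta f)=\beta\,(\nu(f)-\mu(f))-\frac C2\beta^2\|\delta f\|_2^2$ is positive for small $\beta>0$, and we apply \eqref{block} to $\beta f$.
\end{proof}

Keeping only disjoint translates loses nothing: inequality \eqref{block} also contains the quantitative bound of \cite[Proposition 3.2]{cr}. That bound involves the following distance.

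\begin{definition}
For two measures $\mu,\nu$, let
\[
d(\nu,\mu)=\sup\{\nu(f)-\mu(f):\ f\in\caL,\ \|\delta f\|_1\leq1\}.
\]
\end{definition}

Boundedness of $f$ is not imposed in \cite{cr}, but it is automatic: changing one spin at a time shows that $\sup f-\inf f\leq\|\delta f\|_1$ when $f$ depends on finitely many spins.

\begin{proposition}\label{quant}
If $\mu,\nu$ are translation invariant and $\mu$ satisfies $\gcb C$, then
\[
s_*(\nu|\mu)\geq\frac{d(\nu,\mu)^2}{2C}.
\]
\end{proposition}

\begin{proof}
Let $f\in\caL_{\la_r}$ with $\|\delta f\|_1\leq1$, and put $u=\nu(f)-\mu(f)$. We apply \eqref{block} to the test function of \cite{cr},
\[
g=\frac uC\sum_{i\in\la_m}\tau_if\in\caL_{\la_{m+r}}.
\]
At every site, $\delta_jg\leq\frac{|u|}C\sum_i\delta_{i+j}f\leq\frac{|u|}C$. Hence
\[
s_*(\nu|\mu)\geq\frac{J(g)}{|\la_{m+r}|}\geq\frac{|\la_m|}{|\la_{m+r}|}\,\frac{u^2}C-\frac{u^2}{2C}.
\]
Let $m\to\infty$ and take the supremum over $f$.
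\end{proof}

\begin{remark}
For finite $S$, the supremum of $J$ over $\caL_\la$ equals $\mathcal D_{2,\la}(\nu,\mu)^2/(2C)$, where $\mathcal D_{2,\la}$ is the integral probability metric of \cite{ccr26}. That paper identifies the limit of $|\la_n|^{-1/2}\mathcal D_{2,\la_n}$, for translation-invariant measures, with the $\bar d$-distance. The proof above needs neither the existence nor the value of this limit.
\end{remark}

\begin{remark}\label{periodic}
Call a measure periodic if, for some integer $p\geq1$, it is preserved by all $\tau_i$ with $i\in p\Zd$. Theorem \ref{mainthm} remains true for periodic $\mu$ and $\nu$. Indeed, let $\ell\geq2r+1$ be a common multiple of their periods, and use in Step 2 those cubes $\la_r+i$, $i\in\ell\Zd$, which lie in $\la_n$. Their number is asymptotic to $|\la_n|/\ell^d$, so \eqref{block} holds with $\ell^d$ in place of $|\la_r|$.
\end{remark}

\section{Application: uniqueness of equilibrium states}\label{appl}

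For completeness we derive the principal application, \cite[Proposition 4.1]{cr}. Remark \ref{periodic} lets us include periodic Gibbs measures.

Consider a potential $U=(U_A)$, indexed by the finite nonempty sets $A\subset\Zd$, such that
\begin{equation}\label{pot}
U_A\in\caL_A,\qquad U_{A+i}\circ\tau_i=U_A,\qquad \sum_{A\ni0}\|U_A\|_\infty<\infty.
\end{equation}
Fix a probability measure $\lambda$ on $S$. For $\xi\in\Omega$, let $\gamma_\la(\cdot|\xi)$ be the probability measure on $S^\la$ whose density with respect to $\lambda^{\otimes\la}$ is proportional to $\e^{-H_\la^\xi}$, where
\[
H_\la^\xi(\si_\la)=\sum_{A\cap\la\neq\emptyset}U_A(\si_\la\xi_{\la^c}).
\]
A measure is Gibbs for $U$ if, for every $\la$, the conditional law of the spins in $\la$ given the remaining spins is $\gamma_\la$. The equilibrium states are the translation-invariant Gibbs measures.

\begin{proposition}
Let $U$ satisfy \eqref{pot}. If an equilibrium state $\mu$ for $U$ satisfies $\gcb C$, then $\mu$ is the only periodic Gibbs measure for $U$. In particular, it is the only equilibrium state.
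\end{proposition}

\begin{proof}
By Remark \ref{periodic}, it is enough to recall the standard fact that $s_*(\nu|\mu)=0$ for every Gibbs measure $\nu$. Let $b_n$ be the sum of $\|U_A\|_\infty$ over the sets $A$ which meet both $\la_n$ and its complement. Changing the boundary condition changes $H_{\la_n}^\xi$ by at most $2b_n$, so $\gamma_{\la_n}(\cdot|\xi)\leq\e^{4b_n}\gamma_{\la_n}(\cdot|\zeta)$ for all $\xi,\zeta$. Integrating $\xi$ against $\nu$ and $\zeta$ against $\mu$ gives $\nu_{\la_n}\leq\e^{4b_n}\mu_{\la_n}$, and therefore $s_{\la_n}(\nu|\mu)\leq4b_n$. For $k\leq n$,
\[
b_n\leq|\la_{n-k}|\sum_{A\ni0,\ A\not\subset\la_k}\|U_A\|_\infty+|\la_n\setminus\la_{n-k}|\sum_{A\ni0}\|U_A\|_\infty.
\]
Letting $n\to\infty$ and then $k\to\infty$ shows that $b_n/|\la_n|\to0$.
\end{proof}

\section{Generalization}\label{gen}

To cover unbounded spins, \cite[Section 5]{cr} replaces \eqref{osc} by an abstract assignment of numbers $\delta_if\in[0,\infty]$ to continuous functions $f$, subject to four conditions:
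\begin{enumerate}
\item[(i)] $\delta_j(\tau_if)=\delta_{i+j}f$;
\item[(ii)] $\delta_if=0$ exactly when $f$ does not depend on the spin at $i$;
\item[(iii)] if $f$ is a bounded uniform limit of local functions, freezing the spins outside a finite set does not increase $\delta_if$;
\item[(iv)] $\delta_i(\beta f)=|\beta|\,\delta_if$ for $\beta\in\R$.
\end{enumerate}
None of these says how $\delta$ acts on a sum. We add:
\begin{enumerate}
\item[(v)] $\delta_i(f+g)=\delta_if$ whenever $g$ does not depend on the spin at $i$.
\end{enumerate}
Condition (v) follows from (ii) if each $\delta_i$ is subadditive. It holds in all the examples of \cite{cr}, where $\delta_if$ is the supremum of a quotient $(f(\si)-f(\eta))/\psi(\si_i,\eta_i)$ over pairs differing only at $i$. In this section, $\gcb C$ means \eqref{gcb} with the abstract $\delta$.

\begin{theorem}\label{genthm}
Suppose that $\delta$ satisfies \textup{(i)}, \textup{(ii)}, \textup{(iv)} and \textup{(v)}, and that the functions $f\in\caL$ with $\sup_i\delta_if<\infty$ separate measures. If $\mu\neq\nu$ are translation invariant and $\mu$ satisfies $\gcb C$, then $s_*(\nu|\mu)>0$.
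\end{theorem}

\begin{proof}
We run the proof of Theorem \ref{mainthm} on the functions in $\caL$ with $\|\delta f\|_2<\infty$. By (ii), these include the separating functions of the hypothesis. Step 1 uses no property of $\delta$. In Step 2, condition (v) shows that at a site of one of the $N$ blocks, $F$ has the same oscillation as the summand belonging to that block. At all other sites the oscillation vanishes, by (ii). With (i), this gives $\|\delta F\|_2^2=N\|\delta f\|_2^2$. Step 3 uses only separation and (iv).
\end{proof}

\begin{remark}
Theorem 5.1 of \cite{cr} is stated under (i)--(iv) and the separation hypothesis, and these do not suffice. Take $S=\{0,1\}$. Put $\delta_if=\sup f-\inf f$ if $f$ depends on the spin at $i$, and $\delta_if=0$ otherwise. Conditions (i), (ii) and (iv) are immediate. Condition (iii) holds because freezing spins enlarges neither the range of $f$ nor the set of sites on which it depends. Every $f\in\caL$ has bounded oscillations, so the separation hypothesis holds too.

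Hoeffding's lemma \cite[Lemma 2.2]{blm} states that $\mathbb E\,\e^{X-\mathbb EX}\leq\e^{L^2/8}$ if $X$ takes values in an interval of length $L$. Since $\sup f-\inf f\leq\|\delta f\|_2$ for $f\in\caL$, every measure satisfies $\gcb{1/4}$ for this $\delta$. Now let $\mu$ give mass $1/2$ to each of the two constant configurations, and let $\nu$ be the point mass at one of them. Then $s_{\la_n}(\nu|\mu)=\log2$ for all $n$, so $s_*(\nu|\mu)=0$ although $\nu\neq\mu$. This affects neither the main theorem of \cite{cr} nor the concrete oscillations considered there.
\end{remark}

\end{document}
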